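# Equilibrium Design of Secure Multi-Layer Infrastructure Networks with Heterogeneous Attack Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interdependent infrastructures are built by several operators, from links that differ in how hard they are to jam. Chen, Touati and Zhu modelled their design as a dynamic game between two operators and an attacker. They constructed an equilibrium for two layers of equal odd size, under further restrictions, and left secure links and heterogeneous attack costs open. We treat any number of layers and operators, any layer sizes, and any finite list of link types with positive creation and attack costs. Let $\tau$ be the number of link types and $k$ the largest number of links the attacker can afford. We prove that some subgame perfect equilibrium network has treewidth bounded in terms of $\tau$ and $k$. The link counts and payoffs of such an equilibrium can be computed in time $f(\tau,k)L^{O(1)}$, where $L$ is the binary input length and $f$ is computable but very large. The problem is NP-hard if only one of the two parameters is bounded. For the original game we give an explicit equilibrium formula for all layer sizes, all creation costs and all $k\ge1$.

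## I. Introduction

An infrastructure enabled by the Internet of Things (IoT) consists of layers, such as aerial relays and ground vehicles, run by different operators. Every operator needs the whole network to stay connected under attack, and each prefers that the others pay for the links.

Chen, Touati and Zhu [1] described this conflict by a game in which two operators create links in turn and an adversary then removes links. Their Lemma 4 expresses the subgame perfect equilibrium (SPE) as an optimization over all sufficiently connected networks. Their Algorithm 1 solves it when the layers have the same odd size, the attack budget $k$ is odd, and links between layers cost at least as much as links inside a layer. All their links are equally costly to attack. They pose as future work the game with secure and insecure links and heterogeneous attack costs.

With a common attack cost, a network can be designed largely by counting degrees. This fails when attack costs differ, because a group of nodes can be unavoidably cheaper to isolate than any of its members (Example 2). We show instead that any network that deters the adversary can be rearranged, at no extra cost to any operator, into a tree-like network that also deters him.

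The paper makes three contributions.

1. We compute an SPE outcome of the game with heterogeneous attack costs, secure links included. For a fixed number $\tau$ of link types and fixed $k$, its link counts are found in time polynomial in the logarithms of the layer sizes and the encoding length of the costs (Theorem 1).
2. We solve the game of [1] explicitly, with no condition on layer sizes, parities or the order of the costs (Theorem 2). We also bound its price of anarchy, with the best constant, in terms of the ratio of creation costs (Corollary 1).
3. We show that the general game is NP-hard when $k=0$, and also when $\tau=9$ (Theorem 3). Thus Theorem 1 needs both parameters unless P = NP.

### A. Organization of the Paper

Section II reviews earlier work and Section III defines the game. Section IV states the main theorem and solves the two-layer game. Section V proves the main theorem and the lower bounds. Section VI gives examples and Section VII concludes.

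## II. Related Work

Dziubiński and Goyal [2] studied network design against node attacks. Bravard, Charroin and Touati [3] treated link attacks with protected and unprotected links, for one designer and one layer. The model in [4] has two layers and protected links, but a single designer whose prices do not depend on the layer. On arbitrary host graphs, design with safe and unsafe links has been studied through approximation algorithms [5].

Connected graphs with prescribed numbers of edges between vertex classes appear in [6], [7]. Nash-Williams [8] settled the corresponding question for higher edge-connectivity in multigraphs, and Johnson [9] treated regular factors of complete graphs. The feasibility criterion in Theorem 2 belongs to this line of work, and we derive it from [8]. These results count edges in a cut without weighting them.

Kopczyński and Tan [10] described the possible sizes of graphs with coloured degree constraints by linear conditions. Their constraints do not include connectivity. Fischer and Makowsky [11] obtained such descriptions for monadic second-order properties, assuming bounded treewidth. Our last algorithmic step follows their approach. The new ingredient is that treewidth can be bounded without creating a cheap cut. Its proof uses the classical relation between vertex refinement and graph covers [12], and a weak form of the expansion of random lifts proved by Amit and Linial [13].

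## III. Multi-Layer Infrastructure Model and Problem Formulation

There are $n$ nodes, partitioned into nonempty layers of sizes $n_1,\dots,n_m$, and $\tau$ *link types*. A type $t$ specifies:

- the two layers it joins, which may coincide;
- the operator who can create it;
- a rational creation cost $c_t>0$;
- an attack cost $a_t$, which is a positive rational or $\infty$.

Links with $a_t=\infty$ are *secure*. A *network* is a simple graph on the nodes in which each link has a type matching the layers of its ends.

Operators $1,\dots,p$, each owning at least one type, move in this order. Each sees the earlier moves and creates links of its own types on pairs that are not yet linked. The adversary then removes a set $F$ of links. Let $C_j$ be the total creation cost of operator $j$. Let $I=1$ if the remaining network is connected and $I=0$ otherwise. The payoffs are
$$U_j=I-C_j,\qquad U_A=1-I-\sum_{e\in F}a_{\mathrm{type}(e)}.$$

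We consider pure SPE with the tie-breaking rules of [1]. The adversary disconnects the network whenever this costs at most 1. An operator whose best payoff is zero creates nothing.

**Definition 1.** A set of links is *affordable* if its total attack cost is at most 1. A *cut* is the set of links leaving a nonempty proper set of nodes. A network is *resistant* if no cut is affordable. It is *viable* if it is resistant and $C_j<1$ for every $j$.

Put
$$k=\lfloor 1/\min_t a_t\rfloor,\qquad r=k+1 .$$
An affordable set has at most $k$ links. We write $L$ for the input length, with layer sizes and costs in binary.

The *two-layer game* of [1] has $m=p=2$. Operator $i$ creates links inside layer $i$ at cost $c_i$. Operators 1 and 2 create links between the layers at costs $c_{1,2}$ and $c_{2,1}$. All four types have the same attack cost $c_A\le1$. There $k\ge1$, and resistant means $r$-edge-connected.

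## IV. SPE Analysis and Analytical Results

### A. Backward Induction

We first extend Lemma 4 of [1] to the present model. A history of moves is *completable* if the remaining operators can extend it to a resistant network, each paying less than 1.

**Lemma 1.** If no network is viable, no link is created at any SPE. Otherwise, the SPE outcomes are exactly the plays in which each operator makes a cheapest move that leaves a completable history, and no link is attacked. In particular, a viable network with lexicographically smallest $(C_1,\dots,C_p)$ is an SPE outcome.

*Proof.* We show by backward induction that play ends with $I=1$ exactly after completable histories. Once all operators have moved, this is the definition of resistance.

By induction, operator $j$ earns $1-C_j$ if it leaves a completable history and $-C_j$ otherwise. If the history it faces is completable, it can earn a positive amount, and its best moves are the cheapest ones that preserve completability. If not, it cannot earn a positive amount, so it creates nothing and the history remains non-completable.

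Finally, consider a lexicographically smallest viable network. If some operator had a cheaper move preserving completability, a completion of that move would be viable and lexicographically smaller. ∎

We call the equilibrium *null* if no network is viable.

### B. Equilibria under Heterogeneous Attack Costs

Our main result is the following. It is proved in Section V.

**Theorem 1.** There are computable functions $\omega$ and $f$ such that the following hold for every game of Section III.

1. For every resistant network there is a resistant network on the same nodes that has no more links of any type and has treewidth at most $\omega(\tau,k)$.
2. In time $f(\tau,k)L^{O(1)}$ one can decide whether the equilibrium is null. If it is not, one can compute in the same time the payoffs and the number of links of each type in an SPE outcome of treewidth at most $\omega(\tau,k)$. The network can be listed in $f(\tau,k)\,n$ further steps.

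The exponent of $L$ is an absolute constant. Like Algorithm 1 of [1], the algorithm returns the equilibrium play and not the responses to all other histories.

### C. Explicit Solution of the Two-Layer Game

For an integer $x$, which will be the number of links between the layers, define
$$e_i(x)=\max\Big\{0,\Big\lceil \frac{rn_i-x}{2}\Big\rceil\Big\},\qquad q(x)=\min\Big\{x,\Big\lceil \frac{1-c_2e_2(x)}{c_{2,1}}\Big\rceil-1\Big\},$$
$$C_1(x)=c_1e_1(x)+c_{1,2}\big(x-q(x)\big),\qquad C_2(x)=c_2e_2(x)+c_{2,1}q(x).$$
Let $\mathcal X$ be the set of $x$ with $r\le x\le n_1n_2$, with $e_i(x)\le\binom{n_i}{2}$ for $i=1,2$, and with $c_2e_2(x)<1$.

**Theorem 2.** Consider the two-layer game with $n_1,n_2,k\ge1$.

1. A resistant network with $e_i$ links inside layer $i$ and $x$ links between the layers exists if and only if
$$r\le x\le n_1n_2,\qquad 0\le e_i\le\binom{n_i}{2},\qquad 2e_i+x\ge rn_i\qquad(i=1,2).\tag{1}$$
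2. The equilibrium is non-null if and only if $C_1(x)<1$ for some $x\in\mathcal X$. In that case let $x$ minimize $(C_1(x),C_2(x))$ lexicographically over $\mathcal X$. At some SPE, operator $i$ creates $e_i(x)$ links inside its layer, and operators 1 and 2 create $x-q(x)$ and $q(x)$ links between the layers. These numbers can be computed in time $L^{O(1)}$.

We need a way to remove parallel edges. In a multigraph, $\mu(A,B)$ is the number of edges between disjoint sets $A$ and $B$, and $d(A)$ is the number of edges leaving $A$. Let $u,v,w$ be distinct vertices. A *$(u,v,w)$-shift* replaces one edge $uw$ by $vw$. It may also replace one edge $vb$ by $ub$, where $b\notin\{u,v,w\}$ and $\mu(v,b)>\mu(u,b)$.

**Lemma 2.** In a loopless $r$-edge-connected multigraph, suppose that $\mu(u,w)\ge2$ and $\mu(u,w)>\mu(v,w)$. If no $(u,v,w)$-shift preserves $r$-edge-connectivity, then $\mu(u,w)=\mu(v,w)+1$. Moreover, there is a set $Z\ni w$, avoiding $u$ and $v$, such that every edge leaving $Z$ ends at $u$ or $v$, and $\mu(u,b)=\mu(v,b)$ for all $b\in Z\setminus\{w\}$.

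*Proof.* Call a set *admissible* if it contains $u$ but neither $v$ nor $w$. Replacing $uw$ by $vw$ lowers only the cuts of admissible sets, by one. So some admissible set has $d=r$, and by submodularity there is a largest such set $X$. Let $Y\supseteq X$ be a maximal admissible set with $d(Y)\le r+1$. Let $Z$ be the complement of $Y\cup\{v\}$.

Suppose some $b\in Z$ has $\mu(v,b)>\mu(u,b)$. The shift using $b$ lowers only the cuts of admissible sets containing $b$, by two. So one such set $Y'$ has $d(Y')\le r+1$. By submodularity we may assume $Y'\supseteq X$.

Maximality of $Y$ gives $d(Y\cup Y')\ge r+2$. Submodularity then forces $Y\cap Y'=X$ and $d(Y)=d(Y')=r+1$. Each of the two disjoint nonempty sets $P=Y\setminus X$ and $P=Y'\setminus X$ therefore satisfies $2\mu(X,P)=d(P)-1\ge r-1$. Hence $d(X)\ge r-1+\mu(u,w)>r$, a contradiction.

So no such $b$ exists. Now
$$1\ge d(Y)-d(v)=\mu(Y\setminus\{u\},Z)+\sum_{b\in Z}\big(\mu(u,b)-\mu(v,b)\big).$$
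All terms on the right are nonnegative, and the term $b=w$ is positive. That term equals 1 and the others vanish. ∎

*Proof of Theorem 2.* The conditions (1) are necessary by simplicity, by the cut between the layers, and by summing degrees.

For sufficiency we use the two-vertex case of Nash-Williams' theorem [8]. Take two vertices joined by $x\ge r\ge2$ edges, with $e_i$ loops at vertex $i$ and $2e_i+x\ge rn_i$. Then each vertex $i$ can be split into $n_i$ vertices so that the result is $r$-edge-connected, unless $r$ is odd, $n_1=n_2=2$, $e_1=e_2=0$ and $x=2r$. This exception violates $x\le n_1n_2$.

A remaining loop can be replaced by any edge inside its layer. Among the loopless $r$-edge-connected multigraphs with the required counts, choose one minimizing the sum of squared multiplicities.

If $u$ and $v$ share a layer, a $(u,v,w)$-shift preserves the counts. It does not increase the sum when $\mu(u,w)>\mu(v,w)$, and it lowers the sum when the difference is at least 2. Lemma 2 therefore gives, for every minimizer:

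(∗) If $\mu(u,w)\ge2$, then $w$ is adjacent to every node, other than itself, in the layer of $u$.

Suppose $\mu(u,w)\ge2$. By the upper bounds in (1), there are distinct nonadjacent nodes $v$ and $w'$ in the layers of $u$ and $w$ respectively. By (∗), the four nodes are distinct and $\mu(v,w)=\mu(u,w')=1$. A $(u,v,w)$-shift preserving $r$-edge-connectivity would give a minimizer with $\mu(v,w)=2$ and $\mu(v,w')=0$, contrary to (∗). So the set $Z$ of Lemma 2 exists.

If $u$ and $w$ share a layer, then $w'$ is adjacent to $w$ and lies in $Z$. This contradicts $\mu(u,w')\ne\mu(v,w')$.

Otherwise, let $Z'\ni u$ be the set obtained in the same way from $(w,w',u)$. Since $\mu(w,v)\neq\mu(w',v)$, we have $v\notin Z'$. Since $d(v)\ge2$, the node $v$ has a neighbour $b\notin\{w,w'\}$. Then $b\notin Z'$, so $b$ is neither $u$ nor adjacent to $u$. By (∗), $b$ lies in the layer of $u$ and is adjacent to $w$. Thus $b\in Z$ and $\mu(u,b)=\mu(v,b)>0$, a contradiction. The multigraph is simple, which proves part 1.

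For fixed $x$, the smallest permitted inner counts are $e_i(x)$. The largest number of the $x$ links that operator 2 can then pay for is $q(x)$. Lemma 1 gives the equilibrium in part 2.

The minimization is a lexicographic integer program in four variables, with constraints (1) and the two budgets. Integer programs in $s$ variables can be solved in time polynomial in their length, times a computable function of $s$ [14]. ∎

### D. Efficiency of the Equilibria

A resistant network is *minimal* if deleting any link destroys resistance.

**Lemma 3.** In a minimal resistant network, any $s\ge1$ nodes span at most $r(s-1)$ links.

*Proof.* Every link lies in a cut whose other links form an affordable set. This cut has at most $r$ links. If the $s$ nodes span a link, split them by such a cut and apply induction to both parts. ∎

The price of anarchy (PoA) is the largest total creation cost at an SPE, divided by the least cost of a resistant network. It is shown in [1] to be unbounded. The next result shows that this requires an unbounded ratio of creation costs.

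**Corollary 1.** In a two-layer game with non-null equilibrium, let $\rho$ be the ratio of the largest to the smallest creation cost. Then $\mathrm{PoA}\le2\rho(1-1/n)$. For every $k\ge1$ and rational $\rho\ge1$, the PoA can be arbitrarily close to $2\rho$.

*Proof.* By Lemma 1, an SPE network is minimal, so it has at most $r(n-1)$ links. Every resistant network has at least $rn/2$ links. This gives the bound.

Now take $n_1\ge n_2=r$, $c_{2,1}=\rho\varepsilon$, and the other creation costs equal to $\varepsilon<1/(\rho rn_1)$. Operator 1 creates nothing and operator 2 pays $\rho\varepsilon rn_1$. Theorem 2 with $x=r$ gives a resistant network of cost at most $\varepsilon(rn/2+1)$. Let $n_1\to\infty$. ∎

## V. Design and Analysis of the Algorithm

To prove Theorem 1, we first reduce the number of nodes of large degree. We then rewire the rest of the network, and finally optimize over networks of bounded treewidth.

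### A. Concentrating the Large Degrees

**Lemma 4.** For every resistant network there is a resistant network on the same nodes, with no more links of any type, in which each layer has fewer than $2r$ nodes of degree above $9r^2$.

*Proof.* Among the resistant networks with no more links of any type, choose $G$ with the fewest links and, subject to this, the largest sum of squared degrees. Then $G$ is minimal. By Lemma 3 it contains no $K_{2r,2r}$.

Let $u$ and $v$ be distinct nodes of one layer with $\deg u\ge\deg v$. Call a link $vx$ *private* if $x\ne u$ and $x$ is not adjacent to $u$. Moving a nonempty set of private links from $v$ to $u$ preserves simplicity and the link counts, and it increases the sum of squared degrees. Every such move must therefore destroy resistance.

We claim that there are at most $3r+2$ private links. Consider a component of $G-\{u,v\}$ that receives $j\ge1$ of them.

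- Suppose $j=1$ and the component has no link to $u$. Then the private link is a bridge. A network with a bridge is resistant exactly when the bridge is unaffordable and both its sides are resistant. Moving the bridge to $u$ would preserve this, so the case does not occur.
- If $j=1$ and the component has a link to $u$, it carries a $u$–$v$ path.
- If $j\ge2$, pair up the ends of $2\lfloor j/2\rfloor$ private links by edge-disjoint paths in the component. A pairing of least total length in a spanning tree does this. Moving one link of each pair to $u$ creates $\lfloor j/2\rfloor\ge j/3$ edge-disjoint $u$–$v$ paths.

With $3r+3$ or more private links, we obtain at least $r+1$ edge-disjoint $u$–$v$ paths. If no link has been moved, move one, which leaves at least $r$ paths. Every cut separating $u$ from $v$ now has more than $k$ links, and all other cuts are unchanged. The network is still resistant, a contradiction. This proves the claim.

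Hence at most $3r+3$ neighbours of $v$ are not neighbours of $u$. In a layer with at least $2r$ nodes, take the $2r$ nodes of largest degree, and let $D$ be the smallest of their degrees. They have at least $D-(2r-1)(3r+3)$ common neighbours. This number is below $2r$, so $D<6r^2+5r-3\le9r^2$. ∎

### B. Rewiring without Creating Cheap Cuts

In this subsection multigraphs may have loops and parallel edges, which count as cycles of length 1 and 2. Edges are directed only for bookkeeping. Degrees, cuts, cycles and distances ignore directions.

An *$N$-fold cover* of a multigraph replaces each vertex by a *fibre* of $N$ vertices. It replaces each edge by the $N$ edges of a bijection from the fibre of its tail to the fibre of its head.

**Lemma 5.** Let $Z$ be a connected multigraph of minimum degree at least 3, and let $g\ge2$. Then $Z$ has arbitrarily large finite covers of girth above $g$ in which every cut of at most $g$ edges has a side of at most $g$ vertices.

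*Proof.* Since free groups are residually finite, $Z$ has a connected finite cover of girth above $g$. Replace $Z$ by this cover. Further covers do not reduce the girth. Let $Z$ have $a$ vertices and $b>a$ edges, and form an $N$-fold cover from independent uniform bijections.

Consider a set $X$ with at most half the vertices and at most $g$ leaving edges. Let $x\le N/2$ be the smallest size of its intersection with a fibre. As $Z$ is connected, all these sizes lie in $[x,x+g]$. There are at most $(g+1)^aN^{ga}\binom Nx^a$ sets with such sizes.

For each edge of $Z$, the bijection must send one intersection to a set that differs from the other in at most $g$ elements. This has probability at most $(N+1)^gN^g/\binom Nx$. The expected number of sets $X$ with a given $x$ is thus at most $N^C/\binom Nx$, for an integer $C$ independent of $N$. The sum over $C+2\le x\le N/2$ tends to zero. So with high probability every such $X$ has at most $a(C+g+2)$ vertices.

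For fixed $s$, the expected number of $s$-vertex sets spanning more than $s$ edges is $O(1/N)$. With high probability, therefore, every such $X$ spans at most $|X|$ edges. Then $3|X|\le2|X|+g$. ∎

A *rewiring* of an edge-coloured multigraph permutes the heads among edges of the same colour.

**Proposition 1.** Let $K$ be a multigraph with degrees in $[3,\Delta]$ and at most $\ell$ edge colours. It has a rewiring $K'$ such that:

(a) the treewidth of $K'$ is at most a computable function of $\Delta,\ell,k$;

(b) every edge of $K'$ that is a loop or is parallel to another edge is an unchanged edge of $K$;

(c) for every cut of $K'$ with at most $k$ edges, some cut of $K$ has a colour-preserving injection into it.

*Proof.* Here "bounded" means bounded by a computable function of $\Delta,\ell,k$. We may assume that $K$ has more than $k$ vertices, since otherwise $K'=K$ works. Stages 1 and 2 construct $K'$, and Stages 3 and 4 prove (c).

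**Stage 1: Building blocks.** Let $\chi_0$ be a constant label on the vertices. Let $\chi_{j+1}(v)$ consist of $\chi_j(v)$ and the multiset, over the half-edges at $v$, of the triples
$$(\text{colour},\ \text{direction},\ \chi_j(\text{far end})).$$
These labels are computed in $K$ and never updated.

The *sort* of a vertex $v$ is $\chi_{k+1}(v)$. The *kind* of an edge, and of each of its halves, is its colour together with the $\chi_k$-labels of its tail and head. There are boundedly many sorts, and a bounded number $\kappa$ of kinds. A sort determines the numbers of outgoing and incoming half-edges of each kind at a vertex. We obtain $K'$ by re-pairing outgoing and incoming half-edges of equal kind.

A nonnegative integer vector indexed by sorts is *balanced* if it supplies equally many outgoing and incoming half-edges of every kind. By Gordan's lemma, the minimal nonzero balanced vectors form a finite set $\mathcal Z$, and every balanced vector is a sum of members of $\mathcal Z$. This set is computable.

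For $z\in\mathcal Z$, pair the half-edges by kind in any way. The resulting multigraph is connected, because each component is balanced. Apply Lemma 5 to it with
$$g=k+(2k+3)\kappa .$$
Choose an $N_z$-fold cover $Q_z$ with more than $2g$ vertices. Take it large enough that we can mark $2k+3$ edges of each kind occurring in it, with all marked edges at mutual distance above $g$. The marked edges are its *ports*. Such covers can be found by exhaustive search, so $N=\max_zN_z$ is bounded. So is $S=\sum_{z\in\mathcal Z}\|z\|_1$.

**Stage 2: Assembly.** The vector counting the sorts in $K$ is balanced. Write it as $\sum_z\lambda_zz$ with nonnegative integers $\lambda_z$. Define
$$b(M)=MS\Delta^{k+3},\quad h(M)=S\big(M+b(M)+N\big),\quad \Phi(M)=b(M)+N\big(\Delta h(M)+1\big).$$
Among the first $|\mathcal Z|+1$ terms of $0,\Phi(0),\Phi(\Phi(0)),\dots$ there is an $M$ such that no $\lambda_z$ lies strictly between $M$ and $\Phi(M)$. Fix this bounded $M$. Call $z$ *frequent* if $\lambda_z\ge\Phi(M)$.

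Let $R$ be the set of vertices whose sort occurs in no frequent vector. Then $|R|\le MS$. The set $B$ of vertices within distance $k+2$ of $R$ in $K$ has at most $b(M)$ elements.

For each frequent $z$, form $\lfloor(\lambda_z-b(M))/N_z\rfloor$ copies of $Q_z$ from vertices of the appropriate sorts. All copies are disjoint, and we call them *blocks*. At least $b(M)$ vertices of every sort used are left over, so the blocks can be chosen to avoid $B$.

The set $W\supseteq B$ of leftover vertices is balanced and has at most $h(M)$ elements. Each frequent vector has more than $\Delta|W|$ blocks. Complete $K'$ as follows, using no port twice.

1. Order the blocks linearly. For each kind, take every two blocks that are consecutive among those containing this kind. *Join* them by exchanging the heads of $k+1$ pairs of ports of this kind.
2. Keep all edges of $K$ with both ends in $W$.
3. Pair the other half-edges at $W$ by kind into temporary edges. These half-edges are not at $R$, so their kinds occur in frequent vectors. Exchange the head of each temporary edge with that of a port of its kind, using a different block each time.

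Every vertex of a block has at most one edge leaving the block. Together with the girth of the covers, this gives (b).

The blocks have bounded size, and at most $2(k+1)\kappa$ edges of $K'-W$ cross any gap in their order. So $K'-W$ has bounded cutwidth, and hence bounded treewidth. Adding $W$ gives (a).

Note also that all edges at vertices within distance $k+1$ of $R$ in $K$ are kept.

**Stage 3: The shape of a small cut.** Call two frequent vectors adjacent if some kind occurs in both. The components of this relation are *classes*. A vertex outside $R$ belongs to the class of any frequent vector containing its sort. This is well defined. Two vertices outside $R$ that are adjacent in $K$ or in $K'$ have the same class.

Fix a cut $\Gamma'$ of $K'$ with at most $k$ edges. Restrict its two sides to a block and restore the ports of that block. At most $g$ edges then cross. So all but at most $g$ vertices of the block lie on one side, its *majority side*.

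Call the components formed by the other vertices of the block *pieces*, with adjacency taken in $K'$. By the girth and the spacing of the ports, each piece is an induced tree and has at most one edge leaving the block. A piece with $s$ vertices has at least $3s-2(s-1)=s+2$ leaving edges. At least $s+1$ of them stay in the block. These belong to $\Gamma'$ and meet no other piece. Hence all pieces together have at most $k$ vertices.

Suppose two joined blocks had different majority sides. Each of the more than $k$ edges between them would lie in $\Gamma'$ or end in a piece. Different edges cannot end in the same piece, and each piece has its own edges of $\Gamma'$ inside a block. This would give $|\Gamma'|>k$. So all blocks of a class have the same majority side, which we call the *side of the class*.

Let $D$ be the set of vertices outside $R$ that are not on the side of their class. A component of $K'[D\setminus W]$ is either one piece, or two pieces joined by an edge. It is therefore an induced tree with at most $k$ vertices and at most one edge to $W$.

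**Stage 4: Transferring the cut to $K$.** Re-pairing by kind preserves the $\chi_k$-label at the far end of every half-edge. Suppose $\chi_{j+1}(x)=\chi_{j+1}(y)$ with $0\le j<k$. Then there is a bijection from the half-edges at $x$ in $K'$ to those at $y$ in $K$ that preserves colour, direction and the $\chi_j$-label of the far end. Any one pair of half-edges agreeing in these data can be prescribed.

Let $T$ be a component of $K'[D\setminus W]$. Choose a root and map it to a vertex with the same $\chi_k$-label. Use the bijections above to extend the map outward, always prescribing the half-edge that leads back to the parent. A vertex at depth $i\le k-1$ is sent to a vertex with the same $\chi_{k-i}$-label.

We obtain a map $\pi:T\to V(K)$, not necessarily injective. For each $x\in T$ we also obtain a colour-preserving bijection $\pi_x$ from the half-edges at $x$ to those at $\pi(x)$. These send each edge of $T$ to an edge of $K$ between the images of its ends.

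Suppose some $T$ has no edge to $D\cap W$. Then all edges leaving $T$ lie in $\Gamma'$. Map its root to itself. The set $\pi(T)$ is nonempty and has at most $k$ vertices, so it defines a cut of $K$. Each edge of this cut is the image of a half-edge leaving $T$. This gives (c).

Otherwise, every $T$ has exactly one edge to a vertex $x_T\in D\cap W$. On $D\cap W$, let $\pi$ and the bijections $\pi_x$ be the identity. Root $T$ at the neighbour of $x_T$. Send this root to the far end, in $K$, of the same half-edge at $x_T$, and prescribe the half-edge leading back to $x_T$.

The vertex $x_T$ has an edge that was not kept, so its distance from $R$ in $K$ is at least $k+2$. The set $\pi(T)$ lies within distance $k$ of $x_T$. It therefore avoids $R$ and the neighbours of $R$, and it lies in the class of $x_T$. The map $\pi$ on $D$ now has three properties.

(i) It preserves classes.

(ii) Each $\pi_x$ sends a half-edge with far end $x'\in D$ to one with far end $\pi(x')$, and it fixes half-edges with far end in $R$.

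(iii) A neighbour of $R$ lies in $\pi(D)$ if and only if it lies in $D$.

Define two sides in $K$. Vertices of $R$ keep their side. Every other vertex goes to the side of its class, except that vertices of $\pi(D)$ go to the opposite side.

Both sides are nonempty. Indeed, take a vertex $x$ on either side of $\Gamma'$. If $x\in R$, it stays on that side. If $x\in D$, then $\pi(x)$ is on that side. Otherwise the class of $x$ is not contained in $D$. By (i) and counting, it is not contained in $\pi(D)$ either, so one of its vertices is on that side.

Let $\Gamma$ be the resulting cut of $K$. By (iii), each edge of $\Gamma$ that meets $R$ is a kept edge belonging to $\Gamma'$.

Any other edge of $\Gamma$ has exactly one end in $\pi(D)$, say $\pi(x)$. Pull its half-edge at that end back by $\pi_x$. By (ii), we get an edge of $K'$ from $x$ to a vertex outside $D\cup R$. This edge belongs to $\Gamma'$ and has the same colour. Distinct edges of $\Gamma$ give distinct half-edges leaving $D$, hence distinct edges, and none of these meets $R$. This proves (c). ∎

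### C. Resistant Networks of Bounded Treewidth

*Proof of Theorem 1, part 1.* A resistant network is connected, so $m\le\tau+1$. Let $G$ be given by Lemma 4. Call its nodes of degree above $9r^2$ *hubs*. There are fewer than $2rm$ of them.

Replace each hub by a path whose links have a new, secure type, and give each node of the path one of the hub's links. The resulting graph $H$ is simple and resistant, and its degrees are at most $9r^2$. *Tag* each path node by its hub and every other node by its layer.

Repeatedly delete nodes of degree one from $H$. If a single node or a cycle remains, then $H$ and its minor $G$ have treewidth at most 2, and we are done. Otherwise what remains is a subdivision of a multigraph $K$ with degrees in $[3,9r^2]$.

Each edge of $K$ represents a path or cycle of $H$, which we call a *thread*. Direct each thread arbitrarily. Colour it by the set of link types on it, together with the ordered pairs of tags at the ends of its first and last links. The number of colours is bounded in terms of $\tau$ and $k$.

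Apply Proposition 1, and restore the threads and the deleted pendant trees. Call the result $H'$. It is simple by (b), and it has bounded treewidth by (a). By the choice of colours, every link keeps the tags of its ends, and every node keeps its number of neighbours with each tag.

We show that $H'$ is resistant. Let $F$ be an affordable set of links. It contains no link of a pendant tree and no two links of one thread, since the same links would disconnect $H$. So every node of $H'-F$ is connected to a vertex of $K'$.

If $H'-F$ is disconnected, then $F$ meets every thread in some cut of $K'$. That cut has at most $k$ threads. By (c), some cut of $K$ injects into it preserving colours. From each thread of this cut of $K$, choose a link of the type that $F$ uses on the corresponding thread. The chosen links are affordable and disconnect $H$, a contradiction.

Finally, delete the links of the new type and merge the nodes tagged by each hub. Call the result $G'$. The number of links between any two tags is unchanged, and so is the number from any non-hub node to any hub tag. Hence $G'$ is simple. It has the same link counts as $G$. Each of its cuts is a cut of $H'$, so it is resistant. Deleting its hubs leaves a subgraph of $H'$, so its treewidth exceeds that of $H'$ by less than $2rm$. ∎

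### D. Network Construction Algorithm

We use two classical results, combined as in [11].

- **Courcelle [15].** Graphs of treewidth at most $\omega$, with labels from a fixed finite set, are represented by terms over a finite alphabet, with one symbol occurrence accounting for each vertex and each edge. For a monadic second-order sentence about vertices and edges, one can compute a finite tree automaton that accepts exactly the terms whose graph satisfies it.
- **Parikh [16].** The letter-count vectors of a context-free language form a computable finite union of *linear sets* $\{v_0+\sum_iy_iv_i:y_i\in\mathbb Z_{\ge0}\}$. The proof supplies a derivation tree for $v_0$ and, for each $v_i\neq0$, a fragment that can be inserted into it any number of times.

**Algorithm 1.**

1. If $m>\tau+1$, report a null equilibrium. Otherwise list the affordable multisets of link types.
2. Compute an automaton for the resistant networks of treewidth at most $\omega(\tau,k)$, with arbitrary layer sizes.
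3. Read it as a grammar that emits the layer of each node and the type of each link. Compute its linear sets.
4. For each linear set, impose the given layer sizes and the budgets $C_j<1$. Minimize $(C_1,\dots,C_p)$ lexicographically over the coefficients $y_i$.
5. If all these programs are infeasible, report a null equilibrium. Otherwise take the best solution and insert each fragment $y_i$ times to obtain the network.

*Proof of Theorem 1, part 2.* Affordable multisets have at most $k$ elements, so step 1 produces a list of bounded length. A network is resistant exactly when no nonempty proper node set has its multiset of leaving links on this list. This is a monadic second-order property. So are simplicity and the agreement of link types with layers.

Steps 2 and 3 therefore take time depending only on $\tau$ and $k$. They describe exactly the layer sizes and link counts of the resistant networks of treewidth at most $\omega(\tau,k)$.

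By part 1, restricting to these networks changes neither the existence of a viable network nor the lexicographic minimum of the costs. By Lemma 1, the output is an SPE outcome.

After clearing denominators, step 4 consists of boundedly many integer programs in boundedly many variables. By [14], it takes time $f(\tau,k)L^{O(1)}$. The network has at most $\omega(\tau,k)\,n$ links, and each inserted fragment adds a node or a link. So step 5 lists the network in $f(\tau,k)\,n$ steps, after enlarging $f$. ∎

### E. Complexity and Scalability Analysis

Steps 2 and 3 do not involve the layer sizes or creation costs. When agents join or leave, or prices change, only steps 4 and 5 are repeated. The function $f$ obtained from our proof is far too large for practical use. However, neither of its arguments can be dropped unless P = NP.

**Theorem 3.** With binary input, deciding whether the equilibrium is non-null is NP-hard in each of the following cases:

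1. there are two operators and $k=0$;
2. there are three operators, five layers and nine link types, and all insecure links have the same attack cost.

*Proof.* We describe an operator by integer prices and an integer budget $B\ge0$. Dividing the prices by $B+1$ makes $C_j<1$ equivalent to spending at most $B$.

1) We reduce from PARTITION, with positive integers $b_1,\dots,b_s$ of sum $2B$. Take one-node layers $0,\dots,s$. Either operator can join $0$ to $i$ by a secure link at price $b_i$, and both have budget $B$. A viable network exists exactly when the integers split into two parts of sum $B$.

2) Manders and Adleman [17] proved that it is NP-complete to decide, given $\alpha,\beta,\gamma$, whether $x^2\equiv\alpha\pmod\beta$ has a solution with $0\le x\le\gamma$. We may assume $0\le\alpha<\beta$, $\alpha\le\gamma^2$ and $\gamma\ge1$. The question is then whether $x^2=\alpha+\beta y$ has an integer solution with $|x|\le\gamma$ and $0\le y\le\gamma^2$.

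Take layers $\{u\}$ and $\{v\}$, layers $A$ and $A'$ with $2\gamma$ nodes each, and a layer $P$ with $\gamma^2$ nodes. Insecure links have attack cost $1/(4\gamma^2-1)$. The operators are as follows.

| Operator | Insecure links (price 1) | Secure links | Budget |
|---|---|---|---|
| 1 | inside $A$; inside $A'$ | $u$ to $P$, price $2\beta$ | $2\gamma^2-2\alpha$ |
| 2 | $A$ to $A'$ | $u$ to $P$, price $2\beta$ | $2\gamma^2+2\alpha+2\beta\gamma^2$ |
| 3 | none | $u$ or $v$ to $A$ or $A'$, price 1 | $4\gamma$ |

Consider a viable network. The insecure links at a node number at most $4\gamma-1$ and are affordable. So every node of $A\cup A'$ has a secure link, and by the third budget it has exactly one. Every node of $P$ is linked to $u$. The secure links thus form two stars, centred at $u$ and $v$, that partition the nodes.

Such a network is resistant exactly when at least $4\gamma^2$ insecure links join the stars. This requires each star to contain $2\gamma$ nodes of $A\cup A'$, with all pairs of these nodes in different stars linked. So the star of $u$ has $\gamma+x$ nodes in $A$ and $\gamma-x$ nodes in $A'$, for some $|x|\le\gamma$. Operator 1 needs $2(\gamma^2-x^2)$ insecure links and operator 2 needs $2(\gamma^2+x^2)$.

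Suppose operator 1 attaches $y$ nodes of $P$. Its budget gives $x^2\ge\alpha+\beta y$, and the budget of operator 2 gives $x^2\le\alpha+\beta y$. Conversely, every solution $(x,y)$ yields a viable network of this form. ∎

## VI. Case Studies

**Example 1 (Unequal layers).** Take the battlefield costs used in [1]: $c_1=1/30$, $c_{1,2}=1/20$, $c_2=1/45$ and $c_{2,1}=2/45$. Let there be $n_1=12$ aerial and $n_2=4$ ground vehicles, and let $k=4$. These parameters violate the size and parity assumptions of the algorithm in [1].

At $x=22$ we have $e_1(x)=19$, $e_2(x)=0$ and $q(x)=22$, so $C_1(22)=19/30$. For $x<22$ we have $e_1(x)\ge20$. For $x>22$,
$$C_1(x)\ge\frac{60-x}{60}+\frac{x-22}{20}>\frac{19}{30}.$$
By Theorem 2, there is an SPE in which operator 1 creates 19 aerial links and operator 2 creates 22 air-to-ground links. Their payoffs are $11/30$ and $1/45$.

**Example 2 (Degree conditions do not suffice).** Take one layer with an even number $n\ge4$ of nodes. Suppose there are $n/2$ links of attack cost $0.8$ and $n/2$ links of attack cost $0.3$. If they alternate around a cycle, isolating any one node costs $1.1$.

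Yet no arrangement of these links is resistant. A resistant one would be connected with minimum degree 2, and so would be a cycle. Removing two weak links disconnects a cycle at cost $0.6$. Thus the criterion (1) does not extend to heterogeneous attack costs merely by weighting the degrees.

## VII. Conclusion

We have extended the equilibrium construction of [1] to arbitrary layers, operators and link types, including secure links. The problem is fixed-parameter tractable in the number of link types and the attack budget together, and NP-hard when only one of them is bounded. For the original two-layer game, an explicit formula gives an equilibrium for all layer sizes, creation costs and $k\ge1$.

Two questions remain open. One is whether the treewidth bound can be made polynomial in $\tau$ and $k$. The other, raised in [1], is to solve the game when the operators do not know the attack costs.

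## References

[1] J. Chen, C. Touati, and Q. Zhu, "A dynamic game approach to designing secure interdependent IoT-enabled infrastructure network," *IEEE Trans. Netw. Sci. Eng.*, 2021, arXiv:2108.13159.

[2] M. Dziubiński and S. Goyal, "Network design and defence," *Games Econ. Behav.*, vol. 79, 2013.

[3] C. Bravard, L. Charroin, and C. Touati, "Optimal design and defense of networks under link attacks," *J. Math. Econ.*, vol. 68, 2017.

[4] J. Chen, C. Touati, and Q. Zhu, "Optimal secure multi-layer IoT network design," arXiv:1707.07046.

[5] C. Chekuri and R. Jain, "Approximation algorithms for network design in non-uniform fault models," arXiv:2403.15547.

[6] G. Amanatidis, B. Green, and M. Mihail, "Graphic realizations of joint-degree matrices," arXiv:1509.07076.

[7] L. Andreis and M. Veshaj, "Counting connected multitype graphs with prescribed edge counts," arXiv:2606.17912.

[8] C. St. J. A. Nash-Williams, "Connected detachments of graphs and generalized Euler trails," *J. London Math. Soc.*, vol. 31, 1985.

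[9] M. Johnson, "Amalgamations of factorizations of complete graphs," *J. Combin. Theory Ser. B*, vol. 97, 2007.

[10] E. Kopczyński and T. Tan, "Regular graphs and the spectra of two-variable logic with counting," arXiv:1304.0829.

[11] E. Fischer and J. A. Makowsky, "On spectra of sentences of monadic second order logic with counting," *J. Symbolic Logic*, vol. 69, 2004.

[12] D. Angluin, "Local and global properties in networks of processors," in *Proc. STOC*, 1980.

[13] A. Amit and N. Linial, "Random lifts of graphs: Edge expansion," *Combin. Probab. Comput.*, vol. 15, 2006.

[14] H. W. Lenstra, Jr., "Integer programming with a fixed number of variables," *Math. Oper. Res.*, vol. 8, 1983.

[15] B. Courcelle, "The monadic second-order logic of graphs I: Recognizable sets of finite graphs," *Inform. and Comput.*, vol. 85, 1990.

[16] R. J. Parikh, "On context-free languages," *J. ACM*, vol. 13, 1966.

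[17] K. L. Manders and L. Adleman, "NP-complete decision problems for binary quadratics," *J. Comput. System Sci.*, vol. 16, 1978.
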